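# A SHARP APPROXIMATION THRESHOLD FOR TRIMMED CLUSTER ANALYSIS, AND HOW ADDITIONAL GROUPS OVERCOME IT

Claude

*Autonomous unpublished manuscript*

We ask how closely a polynomial-time algorithm can approach the optimum of the TCLUST criterion for arbitrary data in dimension $p$. The number of groups $k$, the trimming level $\alpha\in(0,1)$ and the eigenvalues-ratio bound $c>1$ are fixed. Under the small-set expansion hypothesis and $\mathrm P\ne\mathrm{NP}$, the best possible worst-case loss with $k$ groups is $(1-\alpha)(p/2)\log c$ to leading order. Spherical trimmed $k$-means already attains it.

We then give an unconditional randomized polynomial-time algorithm, in the real-number model, which uses $O(\log n\log p)$ groups and eigenvalues ratio $3c$, and trims exactly the prescribed number of observations. Its loss is a constant independent of $p$ and of the sample size $n$, against every $k$-group solution whose groups each hold a fixed proportion of the data.

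**1. Introduction.** A clustering method is usually defined as the maximizer of a criterion, and its properties are proved for that maximizer. What the user receives is the end point of a local search. In high dimension the two need not be close, so it matters how much of the criterion any efficient algorithm can secure.

We study this question for the TCLUST method of García-Escudero, Gordaliza, Matrán and Mayo-Iscar [11]. The method fits $k$ normal groups, discards a proportion $\alpha$ of the data and bounds by $c$ the ratio between the eigenvalues of the scatter matrices. It extends trimmed $k$-means [7], and for $k=1$ it is a restricted minimum covariance determinant (MCD) estimator. Its authors consider the computation as important as the procedure itself, and they use concentration steps in the manner of [19]. These steps were improved in [8], and the method has recently been adapted to high dimension in [21]. No worst-case guarantee on the value reached is known to us for these algorithms.

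Exact optimization is NP-hard for the MCD (Bernholt and Fischer [4]) and for spherical mixtures (Tosh and Dasgupta [20]). Approximation algorithms for untrimmed spherical groups appear in Arora and Kannan [2] and Blömer, Brauer and Bujna [5]. Bakshi et al. [3] allow general scatter matrices, but require the data to be close to a normal mixture.

The closest work on arbitrary data is that of Gao, Shan, Srinivas and Vijayaraghavan [9, 10], who minimize volume instead of maximizing likelihood. Their algorithms discard more observations than the competitor does, and their loss grows with $p$. In log-volume it is $p^{1/2+o(1)}$ against balls. Against ellipsoids with axis ratio $\beta$ it is $O(\gamma p\log(2\beta))$, when a proportion $O(\alpha/\gamma)$ is discarded. Building on Hardt and Moitra [13], they also show, under the small-set expansion hypothesis, that some small power of $\beta$ per dimension must be lost, for some small $\alpha$ and all large $\beta$.

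Under the same hypothesis, we find the exact threshold for TCLUST, for every $k$, every rational $\alpha\in(0,1)$ and every $c>1$. With $k$ groups, no efficient algorithm improves to leading order on the worst-case guarantee obtained by ignoring the shapes of the groups. This remains true if the algorithm may use any larger fixed eigenvalues ratio. The obstacle is the choice of the last few observations to be retained.

Additional groups remove this obstacle. With polylogarithmically many groups and ratio $3c$, the loss falls from order $p$ to a constant, provided that the competitor has no small groups. No further trimming is needed.

Several ideas are borrowed. Giving each observation its own parameter inside an ellipsoid of small trace, and then recentering, is due to Charikar, Steinhardt and Valiant [6], who need a spectral condition on the regular observations. Matrix second-moment constraints with random rounding are used by Naor, Regev and Vidick [16]. Our change of measure is the one behind the dual Sudakov inequality [15].

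Section 2 states the results. Section 3 describes the algorithm and proves its main step. The remaining proofs are in the Appendix.

**2. Robust clustering with $k$ groups and with additional groups.** Let $x_1,\dots,x_n\in\mathbb R^p$ and $h=n-[n\alpha]$. Write $f(\cdot;\mu,\Sigma)$ for the normal density, and let $\theta$ collect the weights $\pi_j$, centers $\mu_j$ and scatter matrices $\Sigma_j$ of $k$ groups.

**(ER)** The largest eigenvalue among $\Sigma_1,\dots,\Sigma_k$ is at most $c$ times the smallest.

The set of such $\theta$ is $\Theta_{k,c}$. Let $\mathcal Z$ be the set of arrays $z_{ij}\ge0$ with $\sum_jz_{ij}\le1$ for every $i$ and $\sum_{i,j}z_{ij}=h$.

**Robust clustering problem:** Maximize over $\Theta_{k,c}$

$$L(\theta)=\frac1n\max_{z\in\mathcal Z}\sum_{i,j}z_{ij}\log\big(\pi_jf(x_i;\mu_j,\Sigma_j)\big).\tag{2.1}$$

This is the sample problem of [11]. The inner maximum is attained by a 0–1 array, which defines groups $R_1,\dots,R_k$; ties may be broken in any way. Write $L^*$ for the supremum of $L$ over $\Theta_{k,c}$. It is finite under the following condition from [11], our only assumption on the data.

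**(PR)** No $k$ points of $\mathbb R^p$ carry $h$ of the observations.

For a regular graph on $N$ vertices with random walk matrix $Q$, put $\operatorname{stay}(S)=|S|^{-1}\sum_{u,v\in S}Q_{uv}$. Our lower bound uses the small-set expansion hypothesis of Raghavendra and Steurer [17], which is a conjecture.

**(SSE)** For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following two cases. *Yes:* some set of $\delta N$ vertices has $\operatorname{stay}(S)\ge1-\eta$. *No:* every such set has $\operatorname{stay}(S)\le\eta$.

THEOREM 1 (Exactly $k$ groups). *Fix $k\ge1$, a rational $\alpha\in(0,1)$, $c>1$ and $\varepsilon>0$, and consider data satisfying* (PR).

(i) *A trimmed $k$-means solution $\hat\theta\in\Theta_{k,1}$ with*
$$L(\hat\theta)\ge L^*-\frac{hp}{2n}(\log c+\varepsilon)-\log k$$
*can be found in polynomial time.*

(ii) *Under* (SSE), *for every fixed $c'\ge c$ it is NP-hard to find $\hat\theta\in\Theta_{k,c'}$ with*
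$$L(\hat\theta)\ge L^*-\frac{hp}{2n}(\log c-\varepsilon).$$

On the scale of a variance, $\exp\{-2nL/(hp)\}$, the optimal approximation factor in high dimension is therefore exactly $c$. Positive trimming cannot be dropped from (ii), since the case $k=1$, $\alpha=0$ is easily solved.

For $0<w\le1/k$, call a group *small* if $|R_j|<wn$. Let $s_w(\theta)$ be the proportion of the $n$ observations that lie in small groups of $\theta$. Let $\varrho$ be the ratio between the largest and the smallest nonzero distances in the data, $d_{\max}$ and $d_{\min}$.

THEOREM 2 (Additional groups). *Let $k\ge1$, $\alpha\in[0,1)$, $c\ge1$ and $0<w\le1/k$, and assume* (PR). *There are a constant $A=(2c/w)^{O(1)}$ and a randomized algorithm, using $e^A(np)^{O(k)}(\log2\varrho)^{O(1)}$ operations, which returns*
$$\hat\theta\in\Theta_{K,3c},\qquad K\le e^A\log(2n)\log(2p).$$
*For every $\theta\in\Theta_{k,c}$, with probability at least $3/4$,*

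$$L(\hat\theta)\ge L(\theta)-A-s_w(\theta)\,\frac p2\log(3c).\tag{2.2}$$

*Both sides are computed with the same number $h$ of retained observations.*

The operations counted are those of the real-number model, including spectral decompositions and normal sampling. Repetition makes the failure probability as small as desired.

REMARK 1. If an optimal solution has no small groups, then $L(\hat\theta)\ge L^*-A$. This is automatic for $k=1$ and $w\le1-\alpha$, so in that case the two theorems concern the same instances. In general $s_w(\theta)\le kw$, so that $w=\varepsilon/(k\log3c)$ gives $L(\hat\theta)\ge L^*-A-\varepsilon p$ for all $\varepsilon\in(0,1)$.

REMARK 2. The constants are large, and the algorithm is not proposed for routine use. Theorem 1(ii) shows that enlarging $c$ alone cannot give (2.2). We do not know whether enlarging $k$ alone can.

**3. The algorithm.** We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. For a precision matrix $\Lambda=\Sigma^{-1}$, put
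$$\ell(x;\mu,\Lambda)=(x-\mu)'\Lambda(x-\mu)-\log\det\Lambda=-2\log f(x;\mu,\Sigma)-p\log2\pi.$$

After a change of scale, the competitor's precision matrices will have spectrum in $[2.2,\,2.4c]$. We write them as $I+B^2$ with $B\in\mathcal B$, the convex set of symmetric matrices with spectrum in $\mathcal I=[\sqrt{1.2},\sqrt{2.4c-1}]$. For $\xi=(\mu,B)$, let
$$\ell(x;\xi)=\ell(x;\mu,I+B^2),\qquad d(\xi,\bar\xi)^2=|\mu-\bar\mu|^2+|B-\bar B|^2.$$

We use the following form of Klein's inequality. If
$$\psi(t)\le\psi(t_0)+\psi'(t_0)(t-t_0)+a(t-t_0)^2$$
for all eigenvalues $t_0$ of $B$ and $t$ of $B+W$, then

$$\operatorname{tr}\psi(B+W)\le\operatorname{tr}\psi(B)+\operatorname{tr}\psi'(B)W+a|W|^2.\tag{3.1}$$

It follows by summing the scalar inequalities, weighted by the squared inner products of the two eigenbases.

Fix a *base* $\bar\xi=(\bar\mu,\bar B)$ and a *radius* $r\ge1$. Consider vectors $v=(m,b,G,\Delta)$, with $m,b\in\mathbb R^p$ and $G,\Delta$ symmetric, and write
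$$y=x-\bar\mu,\qquad B=\bar B+G,\qquad\Gamma=\bar B^{-2}+\Delta.$$
Let $\mathcal K$ be the convex set on which $|v|^2\le r$, $B\in\mathcal B$, and $\Gamma$ has spectrum in $[1/(2.4c-1),\,1/1.2]$.

The function $J(\Gamma)=-\log\det(I+\Gamma^{-1})$ is concave. Let $\bar J$ be its tangent at $\bar B^{-2}$. By (3.1), $0\le\bar J-J\le3c^2|\Delta|^2$ on $\mathcal K$. Define $F_x=\max\{F^1_x,F^2_x\}$, where
$$F^1_x(v)=|y-m|^2+|By-b|^2-\log\det(I+B^2),$$
$$F^2_x(v)=|y-m|^2+(y-m)'\Gamma^{-1}(y-m)+\bar J(\Gamma)+|v|^2-4c^2r.$$
The first expression will serve for observations that are retained with appreciable weight. The second serves for those retained with very small weight, which are the difficulty created by exact trimming.

The second derivative of $-\log(1+t^2)$ is at least $0.4/(2.4c)^2$ on $\mathcal I$, and $e'\Gamma^{-1}e$ is jointly convex in $(e,\Gamma)$. Hence

$$F_x(v)-\kappa(|m|^2+|G|^2)\ \text{ is convex on }\mathcal K,\qquad\kappa=1/(30c^2).\tag{3.2}$$

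A parameter $\xi=(\mu,B)$ is represented by
$$v(\xi)=\big(\mu-\bar\mu,\ B(\mu-\bar\mu),\ B-\bar B,\ B^{-2}-\bar B^{-2}\big).$$
Since $|B^{-2}-\bar B^{-2}|\le2|B-\bar B|$, we have $|v(\xi)|^2\le5c\,d(\xi,\bar\xi)^2$. We say that the base is *$r$-close* to $\xi$ if $5c\,d(\xi,\bar\xi)^2\le r$. In that case

$$v(\xi)\in\mathcal K,\qquad F_x(v(\xi))=\ell(x;\xi)\quad\text{for all }x.\tag{3.3}$$

For a covariance operator $C$ on the space of the $v$'s, let $V(C)=E(G^2+\Delta^2)$ under $N(0,C)$. This is linear in $C$. Let $\mathcal C$ be the set of $C$ with $\operatorname{tr}C\le r$ and $V(C)\preceq4cI$. It contains $vv'$ for every $v\in\mathcal K$.

The next result, proved in the Appendix, allows one random normal density to serve many observations having different parameters.

PROPOSITION 1. *For $\eta\in(0,1)$ there is $q=\exp\{-(2c/\eta)^{O(1)}\}$ with the following property. Given a base, $r$, $C\in\mathcal C$ and $\zeta\in(0,1]$, one can draw in polynomial time a pair $(\tilde\mu,\tilde\Lambda)$, with the spectrum of $\tilde\Lambda$ in $[0.9,\,2.7c]$, such that*
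$$P\big(\ell(x;\tilde\mu,\tilde\Lambda)\le F_x(v)+\eta r/\zeta\big)\ge q$$
*for every $x$ and every $v\in\mathcal K$ with $\zeta vv'\preceq C$.*

Set
$$\tau=\frac w{12k},\qquad\beta=\frac{\kappa w}{1000c},\qquad\eta=\frac{\beta\tau}{2k},\qquad\rho^2=\frac{4\beta r}{\kappa}.$$
A *node* consists of a radius $r$, a set $\mathcal A\subseteq\{1,\dots,k\}$, a base $\bar\xi_j$ for each $j\in\mathcal A$, and a center $\bar\mu_j$ for each $j\notin\mathcal A$. At a node we minimize

$$\Psi=U-\beta r\sum_{i,j}\min(z_{ij},\tau),\qquad U=\sum_{i,j}z_{ij}F_{ij},\qquad z\in\mathcal Z.\tag{3.4}$$

For $j\notin\mathcal A$, $F_{ij}=|x_i-\bar\mu_j|^2$. For $j\in\mathcal A$, $F_{ij}=F_{x_i}(v_{ij})$ is computed from the base $\bar\xi_j$, and we also minimize over $v_{ij}\in\mathcal K$ and $C_j\in\mathcal C$ subject to
$$z_{ij}v_{ij}v_{ij}'\preceq C_j.$$
This is a convex program in the variables $(z_{ij},z_{ij}v_{ij},C_j)$. We take $v_{ij}=0$ when $z_{ij}=0$, and put $\xi_{ij}=(\bar\mu_j+m_{ij},\bar B_j+G_{ij})$.

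The algorithm is as follows.

1. Try every integer power $\lambda_0$ of $12/11$ in $[p/(3cd_{\max}^2),\,hp/d_{\min}^2]$, and multiply the data by $\sqrt{\lambda_0}$. For every $\mathcal A$ and every $k$-tuple of observations $(\bar\mu_j)$, create a node with $\bar B_j=\sqrt{1.2}\,I$ and $r=r_0=20c^2p/w$.

2. At each node:

   2.1. Find a feasible point of (3.4) within $\beta\tau^2rn$ of the minimum.

   2.2. Form a candidate $\hat\theta$. It has $k$ fixed components of weight $1/(2k)$, whose center and precision are $(\bar\mu_j,0.9I)$ for $j\in\mathcal A$ and $(\bar\mu_j,I)$ otherwise. Let $s_1$ be the least integer with $2^{-s_1}\le\eta/(9+p\log3c)$, and let $T=\lceil q^{-1}\log(8kn)\rceil$. For $j\in\mathcal A$, $1\le s\le s_1$ and $1\le l\le T$, add an independent draw from Proposition 1 with $C=C_j$ and $\zeta=2^{-s}$, and give it weight $1/(8ks^2l^2)$. The weights sum to less than one; normalize them.

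   2.3. If $r\ge2/w$, create new nodes. Call $\xi_{ij}$ *popular* if $d(\xi_{ij},\xi_{i'j})\le2\rho$ for at least $wn/2$ indexes $i'$. For each $j\in\mathcal A$, list a maximal family of popular parameters at mutual distances greater than $4\rho$. Every choice of one base from each list defines a new node with radius $wr/2$.

3. Undo the changes of scale and return the candidate with the largest $L$.

Each list has at most $2/w$ members, because their balls of radius $2\rho$ are disjoint. The next result says that a node either beats the competitor by enough to pay for step 2.2, or locates the competitor more precisely.

PROPOSITION 2. *Let $R_1,\dots,R_k$ be disjoint groups of total size $h$. Suppose that, for each $j\in\mathcal A$, $|R_j|\ge wn$ and $\bar\xi_j$ is $r$-close to some $\xi_j^*$. Put*
$$U^*=\sum_{j\in\mathcal A}\sum_{i\in R_j}\ell(x_i;\xi_j^*)+\sum_{j\notin\mathcal A}\sum_{i\in R_j}|x_i-\bar\mu_j|^2.$$
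*Then step 2.1 gives $U\le U^*+2k\beta\tau rn$. Moreover, at least one of the following holds:*

(i) $U\le U^*-\beta\tau rn$.

(ii) *For every $j\in\mathcal A$, the $j$th list contains a base that is $(wr/2)$-close to $\xi_j^*$.*

PROOF. Let $z^*$ be the indicator array of the groups, $v_{ij}^*=v(\xi_j^*)$ and $C_j^*=v(\xi_j^*)v(\xi_j^*)'$. By (3.3) this point is feasible, and its first term in (3.4) is $U^*$. The second term of (3.4) is at most $k\beta\tau rn$ in absolute value. This proves the first claim.

Mix the computed point and this one with weights $1-\tau$ and $\tau$, in the variables in which the program is convex. The new assignment is $z'=(1-\tau)z+\tau z^*$. We always have $\min(z'_{ij},\tau)\ge\min(z_{ij},\tau)-\tau^2$. On $\mathcal R=\{(i,j):j\in\mathcal A,\ i\in R_j\}$ we have $\min(z'_{ij},\tau)=\tau$. Together with (3.2), this gives
$$\Psi'-\Psi\le\tau(U^*-U)+k\beta\tau^2rn-\sum_{\mathcal R}e_{ij},$$
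where
$$e_{ij}=\kappa\,\frac{(1-\tau)z_{ij}\,\tau}{(1-\tau)z_{ij}+\tau}\,d(\xi_{ij},\xi_j^*)^2+\beta r(\tau-z_{ij})_+.$$
The left-hand side is at least $-\beta\tau^2rn$. If (i) fails, it follows that $\sum_{\mathcal R}e_{ij}\le3k\beta\tau^2rn$.

Suppose that $(i,j)\in\mathcal R$ and $d(\xi_{ij},\xi_j^*)>\rho$. Then $e_{ij}\ge\beta\tau r/2$. Indeed, the second term suffices if $z_{ij}\le\tau/2$, and otherwise the fraction in the first term is at least $\tau/8$. There are therefore at most $6k\tau n=wn/2$ such pairs.

Hence, for each $j\in\mathcal A$, at least $wn/2$ of the $\xi_{ij}$ lie within $\rho$ of $\xi_j^*$. All of these are popular, so some member of the list lies within $5\rho$ of $\xi_j^*$. Finally, $5c(5\rho)^2=wr/2$. $\square$

## APPENDIX: PROOFS OF THE THRESHOLD AND OF THE APPROXIMATION BOUND

**A.1. The threshold.** For given groups and parameters, write
$$\operatorname{cost}=\sum_j\sum_{i\in R_j}\ell(x_i;\mu_j,\Lambda_j),\qquad\mathrm{SS}=\sum_j\sum_{i\in R_j}|x_i-\mu_j|^2.$$
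For the groups defined by $\theta$, we have $2nL(\theta)\le-\operatorname{cost}-hp\log2\pi$. With equal weights and any groups, the reverse inequality holds up to $2h\log k$. If all the precision eigenvalues lie in $[\lambda,c\lambda]$, then

$$\operatorname{cost}\ge\lambda\,\mathrm{SS}-hp\log(c\lambda)\ge hp\Big[1+\log\frac{\mathrm{SS}}{chp}\Big].\tag{A.1}$$

PROOF OF THEOREM 1(i). We use the sampling argument of [14]. If the mean of a group is replaced by the mean of $\lceil1/\varepsilon\rceil$ independent draws from it, the expected sum of squares increases by a factor of at most $1+\varepsilon$. Enumerate all $k$-tuples of such means, and for each retain the $h$ nearest observations. The best tuple has $\mathrm{SS}$ within a factor $1+\varepsilon$ of the minimum. With equal weights and $\Sigma_j=\mathrm{SS}/(hp)\,I$, its cost is $hp[1+\log(\mathrm{SS}/(hp))]$. Compare this with (A.1). $\square$

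For part (ii), we choose constants $\gamma$ small, $M$ large and $\eta$ small, in this order, and take $\delta$ from (SSE). This $\eta$ is unrelated to that of Section 3. We may assume $\delta\le2\eta$, since otherwise a random set shows that there are no large No instances. Put $t=[\gamma/\delta]$. For small $\eta$, we have $t\ge\max\{3,\gamma/(2\delta)\}$. Limits refer to $N\to\infty$.

The coordinates of our data are indexed by the $t$-tuples $\omega$ of vertices, so that $p=N^t$. For a vertex $u$, put
$$a_u(\omega)=\frac Nt\sum_{l=1}^tQ_{u\omega_l}.$$
Then $0\le a_u\le N$, $\sum_\omega a_u(\omega)=p$ and $\sum_ua_u(\omega)=N$.

Let $\mathcal G\subset\{-1,1\}^p$ be a family of polynomial size on which the coordinates are four-wise independent uniform signs. Such a family can be built in polynomial time [1]. The *cloud* consists of the $m=N|\mathcal G|$ points
$$x_{u,g}=\big(g_\omega\sqrt{a_u(\omega)}\big)_\omega,\qquad g\in\mathcal G.$$
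These points satisfy $|x|^2=p$ and $\sum xx'=mI$. By the Cauchy–Schwarz inequality, $|\sum_{x\in H}x|^2\le m|H|$ for every subset $H$ of the cloud. Hence

$$\sum_{x\in H}(x-\mu)'\Lambda(x-\mu)\ge\sum_{x\in H}x'\Lambda x-m\|\Lambda\|.\tag{A.2}$$

Rounding the square roots with relative error $1/p$ makes the data rational and does not affect the estimates below. Put $D=\delta m$.

LEMMA A.1. *In the No case, let $H$ consist of any $D$ cloud points, and put $\mathsf S=D^{-1}\sum_{x\in H}xx'$. If $\Lambda$ has spectrum in $[\lambda,c'\lambda]$, then*
$$\operatorname{tr}\Lambda\mathsf S\ge\Big(1-c'\big[128M^2\eta+(\gamma M/2)^{-1/2}+o(1)\big]\Big)\operatorname{tr}\Lambda.$$

PROOF. Write $\langle\cdot,\cdot\rangle$ for the inner product under the uniform distribution on the vertices. We first show that

$$\langle\phi,Q\phi\rangle\le64M^2\eta\delta\tag{A.3}$$

whenever $0\le\phi\le1$ and $\phi$ has mean at most $2M\delta$; see [18] for a similar comparison. Form a set $S$ by including each $u$ independently with probability $\phi(u)/(4M)$. Given that two specified vertices are included, Markov's inequality gives $|S|\le\delta N$ with probability at least $1/4$. Whenever $|S|\le\delta N$, enlarging $S$ shows that $\langle1_S,Q1_S\rangle\le\eta\delta$. Taking expectations proves (A.3).

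Let $s(u)$ be the proportion of the points $x_{u,g}$ that belong to $H$, and put $\varphi=Qs/\delta$. The function $\varphi$ has mean one, and
$$\mathsf S_{\omega\omega}=t^{-1}\sum_l\varphi(\omega_l).$$
The set $Y=\{\varphi>1/(M\delta)\}$ has measure at most $M\delta$. Applying (A.3) to $\max(s,1_Y)$ shows that $\varphi1_Y$ has mean at most $64M^2\eta$. The remaining part $\varphi1_{Y^c}$ has variance at most $1/(M\delta)$. The $\omega_l$ are independent under the uniform distribution, so
$$p^{-1}\sum_\omega|\mathsf S_{\omega\omega}-1|\le128M^2\eta+(tM\delta)^{-1/2}.$$

The products $g_\omega g_{\omega'}$ over unordered pairs are orthonormal on $\mathcal G$. Bessel's inequality, applied for each $u$, bounds the Frobenius norm of the off-diagonal part of $\mathsf S$ by $\sqrt2N/\delta=o(\sqrt p)$. The lemma follows from $|\Lambda|\le c'\lambda\sqrt p$ and $\operatorname{tr}\Lambda\ge\lambda p$. $\square$

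PROOF OF THEOREM 1(ii). Take $n=\lceil(m-D)/\alpha\rceil$, so that exactly $m-D$ observations are trimmed. Then $D/h\le2\delta\alpha/(1-\alpha)$.

Besides the cloud, the sample has $h-D$ observations. Put $b=\lceil c'\rceil$, and place $bD$ of them at each of $k-1$ *anchor* points. Place the rest at the origin; there are enough observations for this when $\eta$ is small. The anchors are so far from one another and from the cloud that a group meeting two different *sites* forces $\mathrm{SS}\ge c'Dp$. Here a site is either an anchor, or the cloud together with the origin. Polynomial distances suffice. Each cloud point has multiplicity at most $m/p$, so (PR) holds.

*Yes case.* Let $S$ be the given set of vertices. Retain the origin and the $D$ points $x_{u,g}$ with $u\in S$ as one group, centered at zero. Make each anchor a group.

Let $\Omega$ be the set of tuples that meet $S$, so that $|\Omega|\le\gamma p$. At most a proportion $\eta$ of the sum of squares of the retained cloud points lies outside $\Omega$. Give all the groups the diagonal scatter matrix equal to $c\sigma^2$ on $\Omega$ and to $\sigma^2$ elsewhere, where $\sigma^2=(D/h)(1/c+\eta)$. Then

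$$\frac{\operatorname{cost}}{hp}\le1+\log\frac Dh-\log c+\log(1+c\eta)+\gamma\log c.\tag{A.4}$$

*No case.* We claim that every solution in $\Theta_{k,c'}$ satisfies

$$\frac{\operatorname{cost}}{hp}\ge1+\log\frac Dh-\frac\varepsilon3.\tag{A.5}$$

By (A.1), with $c'$ in place of $c$, we may assume $\mathrm{SS}<c'Dp$. Then no group meets two sites.

If some anchor were entirely trimmed, at least $(b+1)D$ cloud points would be retained. By (A.2), this would give $\mathrm{SS}\ge(b+1)Dp-km\ge c'Dp$. So the anchors use $k-1$ groups, and all the retained cloud points belong to the remaining group. Let $\Lambda$ be its precision matrix.

There are at least $D$ retained cloud points. Keep the quadratic terms of $D$ of them and drop all the others. By (A.2) and Lemma A.1,
$$\operatorname{cost}\ge D(1-\varepsilon')\operatorname{tr}\Lambda-h\log\det\Lambda-kbDp\log c',$$
where $\varepsilon'$ can be made arbitrarily small by the choice of $M$ and $\eta$. The first two terms add to at least $hp[1+\log((1-\varepsilon')D/h)]$. The last is $O(\eta)hp$. This proves (A.5).

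For small $\gamma$ and $\eta$, the last two terms of (A.4) and the contribution $2\log k/p$ of the weights total less than $\varepsilon/3$. A solution with the accuracy in (ii) therefore has, in the Yes case, a value of $L$ exceeding the bound implied by (A.5) by at least $\varepsilon hp/(6n)$. Evaluating $L$ distinguishes the two cases. $\square$

**A.2. The approximation bound.**

PROOF OF PROPOSITION 1. In this proof, $O(\cdot)$ hides factors bounded by a polynomial in $c$. Two small numbers $\zeta_0$ and $\sigma$ will be fixed at the end. Draw
$$\tilde v=(\tilde m,\tilde b,\tilde G,\tilde\Delta)\sim N(0,\sigma^2C/\zeta).$$
Put $s=\sigma^2r/\zeta$ and $V=\sigma^2V(C)/\zeta$. Then $\operatorname{tr}V\le s$ and $\|V\|\le4c\sigma^2/\zeta$. The output will be a function of $\tilde v$ that does not involve $x$ or $v$.

Since $\zeta vv'\preceq C$, the likelihood ratio of $N(v,\sigma^2C/\zeta)$ to $N(0,\sigma^2C/\zeta)$ has second moment at most $e^{1/\sigma^2}$. By the Cauchy–Schwarz inequality, an event of probability at least $1/4$ under the former has probability at least $q=e^{-1/\sigma^2}/16$ under the latter. We may therefore work with
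$$\tilde v=v+\omega,\qquad\omega=(\omega_m,\omega_b,W,Z)\sim N(0,\sigma^2C/\zeta),$$
and seek probability $1/4$. Here $E|\omega|^2\le s$ and $EW^2+EZ^2=V$.

The symbol $\mathrm{Lin}$ denotes any linear function of $\omega$ with nonrandom coefficients. The sum of all such terms is nonpositive with probability at least $1/2$. Also, $|\omega|^2\le8s$ with probability at least $7/8$. Each of the two cases below uses one more event of probability at least $7/8$.

*Case $\zeta\ge\zeta_0$.* We shall ensure that $\|V\|\le1/320$. Put $\tilde B=\bar B+\tilde G=B+W$ and
$$g(y)=(y-\tilde m)'(I-32V)(y-\tilde m)+|\tilde By-\tilde b|^2.$$
This nonnegative quadratic has matrix $H=I-32V+\tilde B^2\succeq0.9I$. Let $\tilde\mu-\bar\mu$ be its minimizer. Obtain $\tilde\Lambda$ by capping the eigenvalues of $H$ at $2.7c$. Then $(x-\tilde\mu)'\tilde\Lambda(x-\tilde\mu)\le g(y)$, and
$$g(y)\le|y-m|^2+|By-b|^2+\mathrm{Lin}+2|\omega|^2+2|Wy|^2-32(y-\tilde m)'V(y-\tilde m).$$
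With probability at least $7/8$, $|Wy|^2\le8y'Vy$. The last two terms then total at most $32\|V\|\,|\tilde m|^2=O(s+|\omega|^2)$.

For the determinant, let $\psi(t)=-\log\min(1+t^2,2.7c)$. The ordered eigenvalues of $H$ lie below those of $I+\tilde B^2$, with total difference $32\operatorname{tr}V$. Hence
$$-\log\det\tilde\Lambda\le\operatorname{tr}\psi(\tilde B)+36s.$$
The function $\psi$ is bounded, and it has a bounded second derivative within distance $0.09$ of $\mathcal I$. So (3.1) applies with $a=O(1)$, and
$$\operatorname{tr}\psi(\tilde B)\le-\log\det(I+B^2)+\mathrm{Lin}+O(|\omega|^2).$$
Thus $\ell(x;\tilde\mu,\tilde\Lambda)\le F_x^1(v)+O(s)$ with probability at least $1/4$.

*Case $\zeta<\zeta_0$.* Now $V$ may have large eigenvalues. Put $\lambda=6c$ and $\lambda'=240c(1+\lambda)^2$. Choose $\nu>0$, with $1/\nu=O(1)$, such that

$$120c\lambda\nu\le1,\qquad120c(3\lambda^2+\lambda'^2)\nu\le\lambda'/2.\tag{A.6}$$

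Let $\mathcal U$ be spanned by the eigenvectors of $V$ with eigenvalue at most $\nu$, and let $\Pi$ be the projection onto $\mathcal U$. The codimension of $\mathcal U$ is at most $s/\nu$. A subscript $0$ denotes the compression of a matrix to $\mathcal U$. Thus $EZ_0^2\preceq V_0\preceq\nu I$.

On $\mathcal U$, define
$$M=(\bar B^{-2})_0+\tilde\Delta_0+\lambda\tilde\Delta_0^2+\lambda'V_0.$$
Since $t+\lambda t^2\ge-1/(4\lambda)$, we have $M\succeq I/(2.7c-1)$. Take $\tilde\mu=\bar\mu+\tilde m$. Take $\tilde\Lambda=I+M^{-1}$ on $\mathcal U$ and $\tilde\Lambda=I$ on $\mathcal U^\perp$.

Write $e=y-m$ and $\tilde e=e-\omega_m$. Introduce the nonrandom vector $a=(\Gamma_0+\lambda\Delta_0^2)^{-1}\Pi e\in\mathcal U$, and put $u=\Pi\tilde e-Ma$. Completing the square gives
$$(x-\tilde\mu)'\tilde\Lambda(x-\tilde\mu)=|\tilde e|^2+2a'\tilde e-a'Ma+u'M^{-1}u.$$
We have
$$M=\Gamma_0+\lambda\Delta_0^2+Z_0+\lambda(\Delta_0Z_0+Z_0\Delta_0+Z_0^2)+\lambda'V_0$$
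and $2a'e-a'\Gamma a\le e'\Gamma^{-1}e$. Therefore

$$|\tilde e|^2+2a'\tilde e-a'Ma\le|e|^2+e'\Gamma^{-1}e+\mathrm{Lin}+|\omega|^2-\lambda|\Delta_0a|^2-\lambda'a'Va.\tag{A.7}$$

Moreover,
$$-u=\Pi\omega_m+(I+\lambda\Delta_0)Z_0a+\lambda Z_0\Delta_0a+\lambda Z_0^2a+\lambda'V_0a.$$
Write $Z_0=\sum_i\gamma_iA_i$, with independent standard normal $\gamma_i$ and symmetric $A_i$. Wick's formula gives
$$E|Z_0^2a|^2=\Big|\sum_iA_i^2a\Big|^2+\sum_{i,j}|A_jA_ia|^2+\sum_{i,j}(A_jA_ia)'(A_iA_ja)\le3\nu\,a'Va.$$
As $\|\Delta_0\|\le1$, it follows that
$$E|u|^2\le5\Big[s+\lambda^2\nu|\Delta_0a|^2+\big\{(1+\lambda)^2+(3\lambda^2+\lambda'^2)\nu\big\}a'Va\Big].$$
With probability at least $7/8$, $u'M^{-1}u\le24c\,E|u|^2$. By (A.6), the last two terms of (A.7) absorb this quantity, up to $O(s)$.

It remains to bound $-\log\det\tilde\Lambda=J(M)$. The gradient of $J$ at $\Gamma_0$ has operator norm $O(1)$, and $M-\Gamma_0=Z_0+\lambda\tilde\Delta_0^2+\lambda'V_0$. By concavity,
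$$J(M)\le J(\Gamma_0)+\mathrm{Lin}+O(r+s+|\omega|^2).$$
The function $-\log(1+1/t)$ is increasing, so eigenvalue interlacing gives
$$J(\Gamma_0)\le J(\Gamma)+(s/\nu)\log(2.4c)\le\bar J(\Gamma)+O(s).$$
Thus $\ell(x;\tilde\mu,\tilde\Lambda)\le F_x^2(v)+O(r+s)$ with probability at least $1/4$.

Finally, choose $\zeta_0$ so that the term $O(r)$ in the second case is at most $\eta r/(2\zeta_0)$. Then choose $\sigma$ so that the terms $O(s)$ are at most $\eta r/(2\zeta)$ and $4c\sigma^2/\zeta_0\le1/320$. Both choices are polynomial in $\eta/c$. $\square$

LEMMA A.2. *At any node, with probability at least $3/4$, the candidate satisfies*
$$-2nL(\hat\theta)-hp\log2\pi\le U+\beta\tau rn+2n\big[\log(8k)+2k+16\log(1/q)\big].$$

PROOF. We assign a component to each pair $(i,j)$ with $z_{ij}>0$. If $j\notin\mathcal A$, the fixed component has $\ell=F_{ij}$.

Suppose that $j\in\mathcal A$ and $z_{ij}<2^{-s_1}$. Since $0.9|y|^2\le|y-m|^2+9|m|^2$, the fixed component satisfies $\ell\le F_{ij}+9r+p\log3c$. As $r\ge1$, this gives $z_{ij}(\ell-F_{ij})\le\eta r$.

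For the remaining pairs, let $s_{ij}$ be the least $s\ge1$ with $2^{-s}\le z_{ij}$. Then $z_{ij}\le2^{1-s_{ij}}$, and Proposition 1 applies to $v_{ij}$ with $\zeta=2^{-s_{ij}}$. Let $l_{ij}$ be the first successful draw at that level, with the sequence continued indefinitely. That draw satisfies $z_{ij}(\ell-F_{ij})\le2\eta r$. Summed over all pairs, these errors are at most $2\eta rkn=\beta\tau rn$.

With probability at least $7/8$, every $l_{ij}$ is at most $T$. Also $E\log l_{ij}\le\log(1/q)$, so $\sum z_{ij}\log l_{ij}\le8n\log(1/q)$ with probability at least $7/8$. Finally, $\sum z_{ij}\log s_{ij}\le kn$. The weights $\pi$ of the assigned components therefore satisfy
$$-\sum z_{ij}\log\pi\le n\big[\log(8k)+2k+16\log(1/q)\big].$$
We have constructed a fractional assignment with row sums at most one and total mass exactly $h$. Inserting it in (2.1) proves the lemma. $\square$

PROOF OF THEOREM 2. Fix $\theta$ and its groups $R_j$, and let $\mathcal A$ index those that are not small. Keeping the groups fixed, replace the centers by the group means. Then multiply all the scatter matrices by the best common factor. This preserves (ER), does not increase the cost, and gives

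$$\sum_j\sum_{i\in R_j}(x_i-\mu_j)'\Lambda_j(x_i-\mu_j)=hp.\tag{A.8}$$

By (PR), $d_{\min}^2/2\le\mathrm{SS}\le hd_{\max}^2$. The smallest precision eigenvalue thus lies in $[p/(cd_{\max}^2),\,2hp/d_{\min}^2]$. So one of the scales in step 1 puts all the precision eigenvalues in $[2.2,\,2.4c]$. A change of scale shifts $L$ by the same amount for all solutions, and we work at this scale. Write $\xi_j^*=(\mu_j,B_j)$ for the resulting parameters.

For $j\in\mathcal A$, (A.8) provides an observation $\bar\mu_j$ with $|\bar\mu_j-\mu_j|^2\le p/w$. Also $|B_j-\sqrt{1.2}\,I|^2\le2.4cp$. The corresponding base is therefore $r_0$-close to $\xi_j^*$.

For a nonempty small group, let $\bar\mu_j$ be the member nearest to its mean. Then
$$\sum_{i\in R_j}|x_i-\bar\mu_j|^2\le2\sum_{i\in R_j}|x_i-\mu_j|^2\le\sum_{i\in R_j}\ell(x_i;\xi_j^*)+|R_j|\,p\log3c.$$
For an empty group, any observation will do. Consequently, one of the initial nodes satisfies the hypotheses of Proposition 2, with

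$$U^*\le-2nL(\theta)-hp\log2\pi+n\,s_w(\theta)\,p\log3c.\tag{A.9}$$

Starting there, follow alternative (ii) of Proposition 2 until alternative (i) holds or $r<2/w$. In the first case, $U+\beta\tau rn\le U^*$. In the second case,
$$U+\beta\tau rn\le U^*+(2k+1)\beta\tau rn\le U^*+n.$$
The node reached does not depend on the random draws. Applying Lemma A.2 to it and using (A.9) gives (2.2). Since $k\le1/w$, the constant is $(2c/w)^{O(1)}$.

Every candidate has precision eigenvalues in $[0.9,\,2.7c]$ and at most $k+ks_1T$ components. This gives the stated eigenvalues ratio and bound on $K$.

There are $O(\log(2cn\varrho))$ scales, with $2^kn^k$ initial nodes for each. Each generation multiplies the number of nodes by at most $(2/w)^k$ and divides $r$ by $2/w$. An initial node thus generates at most $2r_0^k$ nodes.

It remains to solve (3.4). Its feasible set is polynomially bounded and contains, in its affine hull, a ball of inverse polynomial radius. To find one, take $z_{ij}=h/(kn)$, let $C_j$ be a small multiple of the identity, and move $v_{ij}$ slightly from $0$ towards the middle of the two spectral intervals. The objective is bounded by a polynomial in $n,p,c,1/w$ and $\varrho$. The ellipsoid method [12] therefore performs step 2.1 in a number of operations polynomial in $n,p,c,1/w$ and $\log2\varrho$. Enlarging $A$ gives the stated running time. $\square$
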